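# Scaling and recovering characterizes the φ-functions among integrals with piecewise analytic weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scaling and recovering algorithms for the matrix φ-functions rest on a double-argument formula that closes on a finite family of functions. We ask which other functions $f(z)=\int_0^1 e^{(1-\tau)z}w(\tau)\,d\tau$ belong to such a family, with no restriction on its size, its other members, or the degree of the formulas. The question is settled for piecewise analytic weights $w$, which may have a power singularity at the origin. Division-free formulas exist if and only if $f$ is a linear combination of functions $\varphi_j(tz)$, and $f$ alone suffices if and only if it is a multiple of one of them. Allowing divisions admits exactly the piecewise exponential polynomial weights. For every other weight in the class, $f(z),f(2z),f(4z),\dots$ are algebraically independent over $\mathbb C(z)$. No differential equation is assumed for $f$ or $w$. Analyticity cannot be relaxed to any Gevrey class of order greater than one. We also prove that the Mittag-Leffler function $E_{\alpha,\beta}$, with $\alpha>0$ and $\beta$ real, belongs to such a family exactly when $\alpha$ and $\beta$ are integers.

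## 1. Introduction

The functions

$$
\varphi_0(z)=e^z,\qquad \varphi_j(z)=\int_0^1 e^{(1-\tau)z}\frac{\tau^{j-1}}{(j-1)!}\,d\tau,\quad j\ge1, \tag{1.1}
$$

are the building blocks of exponential integrators [7]. They appear because the solution of $y'=Ay+w(\tau)v$, $y(0)=0$, at time $1$ is $f_w(A)v$, where

$$
f_w(z)=\int_0^1 e^{(1-\tau)z}w(\tau)\,d\tau. \tag{1.2}
$$

Polynomial forcing leads to (1.1). Other weights give φ-functions of fractional index, Kummer and Bessel functions, and many functions that satisfy no linear differential equation with polynomial coefficients.

For dense matrices, the φ-functions are computed by approximating them at $2^{-s}A$ and applying $s$ times the identity

$$
\varphi_j(2z)=2^{-j}\Big(\varphi_0(z)\varphi_j(z)+\sum_{k=1}^{j}\frac{\varphi_k(z)}{(j-k)!}\Big),\qquad j=0:p. \tag{1.3}
$$

This approach goes back to Hochbruck, Lubich, and Selhofer [6] and was developed by Skaflestad and Wright [17]. Al-Mohy and Liu [2] approximate only $\varphi_p$ and obtain the lower indices from

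$$
\varphi_j(z)=z\varphi_{j+1}(z)+1/j!. \tag{1.4}
$$

Their framework [2, Thm. 2.1] provides a recurrence like (1.4) for an arbitrary analytic function, whereas (1.3) is special to the exponential.

Formula (1.3) closes on the family $\varphi_0,\dots,\varphi_p$. A function with no evident doubling formula might likewise acquire one when suitable companions are carried along, and these need not resemble the function at all. This raises our question: *for which weights $w$ does $f_w$ belong to some finite family that is closed under doubling?*

For piecewise analytic weights, in the sense of Definition 5.1, the answer is as follows.

| Formulas allowed | Weights $w$ for which they exist |
|---|---|
| polynomial in $z$ and $f_w$ alone | truncated powers $c(\tau-\tau_*)_+^{p-1}$ |
| polynomial, with any companions | piecewise polynomials |
| rational, with any companions | piecewise exponential polynomials |

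The second row consists of the linear combinations of functions $\varphi_j(tz)$, from which exponential Runge–Kutta methods are assembled. The first row shows that the single-approximant design of [2] is available, without divisions, only for multiples of $\varphi_p(tz)$.

Section 2 sets up the algebraic framework. Section 3 shows that an algebraic relation among the dilates of a formal series excludes factorial divergence, and section 4 treats the case in which the expansions at infinity converge. The characterization is proved in section 5 and then compared with earlier work. Section 6 discusses Gevrey weights, Mittag-Leffler functions, and approximate formulas, and section 7 concludes.

## 2. Theoretical framework

We first define the formulas in question and then reduce their existence to a condition on $f$ alone. Throughout, $K=\mathbb C(z)$ and $(\sigma y)(z)=y(2z)$.

**Definition 2.1.** A *recovering system* for $f$ is a finite family $F_1=f,F_2,\dots,F_d$ of functions analytic at the origin such that

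$$
F_i(2z)=R_i\big(z,F_1(z),\dots,F_d(z)\big),\qquad i=1:d,
$$

where the $R_i$ are rational functions whose denominators do not vanish identically under this substitution. The system is *polynomial* if the $R_i$ are polynomials.

A polynomial system gives a recovering phase valid for every square matrix. Conversely, a fixed recovering recurrence built from sums, products, and inverses gives a system when applied to $1\times1$ matrices.

Consider a field containing $K$ on which $\sigma$ acts as an automorphism. An element $y$ is *$\sigma$-algebraic* if $y,\sigma y,\dots,\sigma^dy$ are algebraically dependent over $K$ for some $d$. The next lemma is standard in difference algebra.

**Lemma 2.2.** *Let $y$ be $\sigma$-algebraic. There are $d\ge0$ and $P\in K[Y_0,\dots,Y_d]$ such that $P$ vanishes at $(y,\sigma y,\dots,\sigma^dy)$ and $\partial P/\partial Y_0$ does not. Moreover, for each $j\in\mathbb Z$, all $\sigma^ny$, $n\in\mathbb Z$, are algebraic over $K(\sigma^jy,\dots,\sigma^{j+d}y)$.*

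*Proof.* Take $d$ minimal, and then a nonzero relation $P$ of least degree. Both $y,\dots,\sigma^{d-1}y$ and $\sigma y,\dots,\sigma^dy$ are algebraically independent, so $P$ involves $Y_0$ and $Y_d$. Hence $\partial P/\partial Y_0$ is a nonzero polynomial of lower degree, and it cannot vanish at the point. Also, each of $y$ and $\sigma^dy$ is algebraic over the other $d$ elements. Applying powers of $\sigma$ and using induction in both directions gives the last assertion. ∎

**Corollary 2.3.** *An element $y$ is $\sigma$-algebraic if and only if $K(\sigma^ny:n\in\mathbb Z)$ has finite transcendence degree over $K$. The $\sigma$-algebraic elements form a field. A function with a recovering system is $\sigma$-algebraic.*

*Proof.* The first statement follows from the lemma and implies the second. For the third, all $\sigma^nf$ with $n\ge0$ lie in $K(F_1,\dots,F_d)$, so any $d+1$ of them are dependent. ∎

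We use the following fields of functions:

- $\mathcal E$ consists of the functions meromorphic in $\mathbb C$.
- $\mathcal N_\rho$ consists of the functions meromorphic in $|z|>\rho$, and $\mathcal N=\bigcup_{\rho>0}\mathcal N_\rho$, with functions identified with their restrictions.
- $\mathcal M\subset\mathcal N$ consists of the convergent Laurent series in $1/z$, that is, the functions with at most a pole at infinity.

The map $\sigma$ is an automorphism of $\mathcal E$, $\mathcal N$, and $\mathcal M$. It is also an automorphism of $\mathbb C((1/z))$ and of the field of germs at $+\infty$ of functions meromorphic along the real axis. In the last field, $e^{tz}$ and $z^\mu$ are $\sigma$-algebraic. Two elementary facts will be needed.

**(F1)** An element of $\mathcal N$ that is algebraic over $\mathcal M$ lies in $\mathcal M$. Indeed, as a root of a monic polynomial over $\mathcal M$ it is $O(|z|^N)$ for some $N$. Similarly, a function meromorphic in $\mathbb C\setminus\{0\}$ and algebraic over $\mathcal E$ has at most a pole at $0$.

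**(F2)** The functions $e^{tz}$, $t\in\mathbb R$, are linearly independent over $\mathcal M$, as is seen by letting $z\to+\infty$.

## 3. Growth analysis

In this section we prove that a $\sigma$-algebraic series either converges or diverges much faster than factorially. We write $x=1/z$, so that $\sigma$ replaces $x$ by $x/2$.

**Theorem 3.1.** *Let $y=\sum_{n\ge0}y_nx^n$ be a $\sigma$-algebraic formal series with $\log(1+|y_n|)=o(n^2)$. Then $y$ has a positive radius of convergence.*

*Proof.* Take $P$ from Lemma 2.2, with denominators cleared so that its coefficients lie in $\mathbb C[x]$. Put $Q(Y)=P(Y,\sigma y,\dots,\sigma^dy)$. Then $Q(y)=0$, and $Q'(y)$ has a finite order $\ell$ in $x$. Set $\epsilon=1/(16(\ell+1))$, and suppose that $y$ diverges.

*Step 1: a majorant.* For $m\ge1$ let $\gamma_m=m^{-1}\log\max(1,|y_m|)$. This sequence is unbounded and is $o(m)$. Define

$$
\lambda_n=\max_{m\ge1}\big(\gamma_m-\epsilon(m-n)_+\big),\qquad n\ge0.
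$$

Then $0\le\lambda_{n+1}-\lambda_n\le\epsilon$, $\lambda_n\ge\gamma_n$ for $n\ge1$, and $\lambda_n\to\infty$. If $m$ attains the maximum for $\lambda_n$, then

$$
\gamma_m\le\lambda_m\le\lambda_n+\epsilon(m-n)_+=\gamma_m,\qquad \gamma_m\ge\lambda_n.
$$

Consequently,

$$
|y_n|\le e^{n\lambda_n}\ \text{ for all } n\ge1,\ \text{ with equality for infinitely many } n. \tag{3.1}
$$

Let $\mathcal B_c$ be the set of series $g$ with $\sum_n|g_n|e^{-n(\lambda_n-c)}<\infty$. Since $\lambda_n$ is nondecreasing, these weights are submultiplicative and $\mathcal B_c$ is a ring. It shrinks as $c$ increases. The inequality

$$
(n+1)\lambda_{n+1}\le n\lambda_n+2n\epsilon+\lambda_1
$$

shows that the shift $g\mapsto(g-g_0)/x$ maps $\mathcal B_c$ into $\mathcal B_{c-2\epsilon}$. By (3.1) and $\log2>1/2$, we have $\sigma^jy\in\mathcal B_{1/2}$ for $j\ge1$. Thus $Q$ has coefficients in $\mathcal B_{1/2}$.

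*Step 2: a fixed point equation.* Write $y=u+x^{\ell+1}v$, where $u$ is a polynomial of degree at most $\ell$. Taylor's formula gives

$$
0=Q(u)+x^{\ell+1}Q'(u)v+x^{2\ell+2}\sum_{j\ge2}Q_jv^j,\qquad Q_j\in\mathcal B_{1/2},
$$

where the sum is finite. As $Q'(u)\equiv Q'(y)$ modulo $x^{\ell+1}$, we have $Q'(u)=b_1x^\ell+x^{\ell+1}Q_1$ with $b_1\in\mathbb C\setminus\{0\}$. The equation then forces $Q(u)=b_0x^{2\ell+1}+x^{2\ell+2}Q_0$ with $b_0\in\mathbb C$. The series $Q_0$ and $Q_1$ arise from elements of $\mathcal B_{1/2}$ by at most $2\ell+2$ shifts, so they lie in $\mathcal B_{1/4}$. Dividing by $b_1x^{2\ell+1}$ yields

$$
v=c_0+xS(v),\qquad c_0\in\mathbb C,\quad S\in\mathcal B_{1/4}[Y]. \tag{3.2}
$$

*Step 3: the solution lies in $\mathcal B_{1/4}$.* For $T\ge0$ define

$$
\|g\|_T=\sum_n|g_n|\exp\big(-n(\max(\lambda_n,T)-\tfrac14)\big).
$$

This norm is submultiplicative and nonincreasing in $T$. It is finite exactly on $\mathcal B_{1/4}$, because $\lambda_n\to\infty$. Since $\|x\|_T\to0$ as $T\to\infty$, the map $g\mapsto c_0+xS(g)$ preserves the ball $\|g\|_T\le|c_0|+1$ for large $T$.

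By (3.2), the $k$th iterate of this map, started at $0$, agrees with $v$ modulo $x^k$. Hence $\|v\|_T\le|c_0|+1$, and so $y\in\mathcal B_{1/4}$. This contradicts the equalities in (3.1). ∎

The growth condition is needed: the divergent series $y=\sum 2^{n(n-1)/2}x^n$ satisfies $y(x)=1+xy(2x)$.

We apply the theorem to Laplace transforms $\mathcal Lu(z)=\int_0^\infty e^{-\tau z}u(\tau)\,d\tau$, regarded as germs at $+\infty$.

**Corollary 3.2.** *Let $e^{-c\tau}u(\tau)$ be integrable on $(0,\infty)$ for some $c$. Suppose that $u(\tau)=\tau^{\mu-1}v(\tau)$ for small $\tau>0$, where $\operatorname{Re}\mu>0$ and $v$ is analytic at $0$. If $\mathcal Lu$ is $\sigma$-algebraic, then $v$ extends to an entire function of exponential type. For this extension, $\mathcal L(\tau^{\mu-1}v)$ is $\sigma$-algebraic.*

*Proof.* Write $v=\sum v_n\tau^n$. By Watson's lemma,

$$
z^\mu\mathcal Lu(z)\sim y:=\sum_{n\ge0}v_n\Gamma(n+\mu)z^{-n},\qquad z\to+\infty.
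$$

The left-hand side is $\sigma$-algebraic by Corollary 2.3. Asymptotic expansion respects sums, products, and $\sigma$, so $y$ satisfies the same polynomial relation. Its coefficients are $O(C^nn!)$, and Theorem 3.1 shows that it converges. Hence $v_n=O(C_1^n/n!)$, which is the first assertion. Termwise integration now gives $\mathcal L(\tau^{\mu-1}v)=z^{-\mu}y$ for large $z$. ∎

## 4. Singularity analysis

Theorem 3.1 gives no information about an entire weight of exponential type. In that case $f_w=a(z)e^z-b(z)$ with convergent series $a,b\in\mathcal M$. Such series can be $\sigma$-algebraic without being rational, as $\prod_{n\ge0}(1-2^{-n}/z)$ shows. The additional information we exploit is that $f_w$ is entire.

**Theorem 4.1.** *Let $t_0,\dots,t_r$ be distinct real numbers and let $a_0,\dots,a_r\in\mathcal M$ be $\sigma$-algebraic. If*

$$
f=\sum_{i=0}^r a_i(z)e^{t_iz} \tag{4.1}
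$$

*belongs to $\mathcal E$, then every $a_i$ is rational.*

*Proof.* Let $\mathcal F\subset\mathcal M$ be the field generated over $K$ by all $\sigma^na_i$, $n\in\mathbb Z$. It has finite transcendence degree over $K$, and $\sigma\mathcal F=\mathcal F$.

*Step 1: each $a_i$ is meromorphic in $\mathbb C\setminus\{0\}$.* Fix $\rho>0$. For large $n$, all $\sigma^na_i$ belong to $\mathcal N_\rho$. By Lemma 2.2, the $a_i$ are therefore algebraic over the field $\mathcal N_\rho\cap\mathcal M$. Let $\operatorname{tr}$ be the trace of the finite extension $\mathcal N_\rho(a_0,\dots,a_r)$ of $\mathcal N_\rho$, divided by its degree.

Each conjugate of $a_i$ over $\mathcal N_\rho$ is a root of the minimal polynomial of $a_i$ over $\mathcal N_\rho\cap\mathcal M$. Thus $\operatorname{tr}a_i\in\mathcal N_\rho$ is algebraic over $\mathcal M$, and it lies in $\mathcal M$ by (F1). Since $f$ and the exponentials belong to $\mathcal N_\rho$, applying $\operatorname{tr}$ to (4.1) gives

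$$
f=\sum_i(\operatorname{tr}a_i)e^{t_iz}.
$$

By (F2), $a_i=\operatorname{tr}a_i\in\mathcal N_\rho$. The claim follows because $\rho$ was arbitrary.

*Step 2: a finitely generated field invariant under $\sigma$.* Let $u=(u_1,\dots,u_d)^T$ be a transcendence basis of $\mathcal F$ over $K$. Let $\partial_1,\dots,\partial_d$ be the $K$-derivations of $\mathcal F$ with $\partial_ju_i=\delta_{ij}$, and let $\mathcal G=\mathcal E\mathcal F\subset\mathcal N$. Every derivation $D$ of $\mathcal G$ that vanishes on $\mathcal E$ satisfies

$$
Dy=\sum_{j=1}^d(\partial_jy)\,Du_j,\qquad y\in\mathcal F. \tag{4.2}
$$

The vectors $Du$, for all such $D$, form a $\mathcal G$-subspace $V$ of $\mathcal G^d$.

The matrix $T=(\partial_j\sigma u_i)_{i,j}\in\mathcal F^{d\times d}$ is nonsingular, because $\sigma u$ is also a transcendence basis. The map $D\mapsto D'=\sigma D\sigma^{-1}$ permutes the derivations under consideration, and (4.2) gives $\sigma(Du)=D'(\sigma u)=T\,D'u$. Hence

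$$
\sigma V=TV. \tag{4.3}
$$

Let $\mathcal H$ be the field generated over $\mathcal F$ by the entries of the reduced echelon basis of $V$. It is the smallest subfield of $\mathcal G$ that contains $\mathcal F$ and over which $V$ has a basis. The corresponding field for $\sigma V$ is $\sigma\mathcal H$, while that for $TV$ is $\mathcal H$. So (4.3) implies $\sigma\mathcal H=\mathcal H$.

*Step 3: each $a_i$ is algebraic over $\mathcal E$.* Suppose that $a_k$ is not. Then $Da_k\ne0$ for some derivation $D$ as above. By (4.2), we may choose $D$ so that $Du$ is one of the echelon basis vectors, and then $Da_i\in\mathcal H$ for all $i$. Applying $D$ to (4.1) gives

$$
0=\sum_i(Da_i)e^{t_iz}.
$$

The $e^{t_iz}$ are thus linearly dependent over $\mathcal H$. Applying $\sigma^{-n}$ shows that the same holds for $e^{t_0z/2^n},\dots,e^{t_rz/2^n}$, for every $n\ge0$.

The field $\mathcal H'=\mathcal H(e^{t_0z},\dots,e^{t_rz})$ is finitely generated over $\mathcal F$. For $i\ne l$, the function $y=e^{(t_i-t_l)z}$ is transcendental over $\mathcal F$ by (F2), so $\sigma^{-n}y$ has degree $2^n$ over $\mathcal F(y)$. The elements of $\mathcal H'$ that are algebraic over $\mathcal F(y)$ form a finite extension of $\mathcal F(y)$. Hence we can fix $n$ so large that no quotient of two of the functions $e^{t_iz/2^n}$ lies in $\mathcal H'$.

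These functions are $2^n$th roots of elements of $\mathcal H'$, so they generate a Galois extension of $\mathcal H'$. Its Galois group acts on each of them through a character. The characters are distinct, since no quotient is fixed by the whole group. Eigenvectors for distinct characters are linearly independent over $\mathcal H'$, which is a contradiction.

By Steps 1 and 3 and (F1), each $a_i$ is meromorphic on the whole Riemann sphere, and is therefore rational. ∎

Excluding divisions also restricts the poles.

**Theorem 4.2.** *Let $f$ in (4.1) be entire, with distinct real $t_i$ and rational $a_i$. If $f$ has a polynomial recovering system, then the $a_i$ have no poles in $\mathbb C\setminus\{0\}$.*

*Proof.* Let $s_1,\dots,s_k$ be a basis of the additive group generated by the $t_i$. By (F2),

$$
B=\mathbb C[z,e^{\pm s_1z},\dots,e^{\pm s_kz}]
$$

is a ring of Laurent polynomials over $\mathbb C[z]$, so it has unique factorization. The domain $B[F_1,\dots,F_d]$ contains $\sigma^nf$ for all $n\ge0$.

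Apply Noether normalization over the fraction field of $B$ and clear denominators. This gives a nonzero $h\in B$ such that all $F_j$ are integral over a polynomial ring $B[1/h][y_1,\dots,y_m]$. That ring is integrally closed, and $\sigma^nf$ lies in the fraction field of $B$. Therefore

$$
\sum_i a_i(2^nz)e^{2^nt_iz}\in B[1/h],\qquad n\ge0.
$$

If some $a_i$ has a pole at $\lambda\ne0$, then the prime $z-2^{-n}\lambda$ divides the denominator of this element, so it divides $h$. This cannot hold for every $n$. ∎

## 5. New and existing characterizations

We now combine sections 3 and 4, and then compare the result with the literature.

### 5.1. The new characterization

**Definition 5.1.** An integrable function $w$ on $(0,1)$ is an *admissible weight* if there are $0=\tau_0<\tau_1<\dots<\tau_r=1$, a number $\mu$ with $\operatorname{Re}\mu>0$, and functions $v_i$ analytic on $[\tau_i,\tau_{i+1})$, such that

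$$
w=\tau^{\mu-1}v_0\ \text{ on }(0,\tau_1),\qquad w=v_i\ \text{ on }(\tau_i,\tau_{i+1}),\quad i=1:r-1.
$$

Nothing beyond integrability is required at the right end of each subinterval. An *exponential polynomial* is a finite linear combination of functions $\tau^ke^{\lambda\tau}$, with $k\in\mathbb N\cup\{0\}$ and $\lambda\in\mathbb C$.

**Theorem 5.2.** *Let $w$ be an admissible weight with $f_w\not\equiv0$.*

*(a) The function $f_w$ has a recovering system if and only if $w$ is piecewise an exponential polynomial. Otherwise the functions $f_w(2^nz)$, $n\in\mathbb Z$, are algebraically independent over $\mathbb C(z)$.*

*(b) It has a polynomial recovering system if and only if $w$ is piecewise polynomial. Equivalently, $f_w$ is a finite linear combination of functions $\varphi_j(tz)$ with $j\ge1$ and $0<t\le1$.*

*(c) It satisfies $f_w(2z)=P(z,f_w(z))$ for a polynomial $P$ if and only if $f_w(z)=c\,\varphi_p(tz)$ for some $c\in\mathbb C$, $p\ge1$, and $0<t\le1$.*

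*Proof.* Extend $w$ by zero for $\tau>1$, so that $f=f_w=e^z\mathcal Lw$. Put $t_i=1-\tau_i$ and $\tau_{r+1}=\infty$.

(a) Suppose that $f$ is $\sigma$-algebraic. We construct functions $w_0,\dots,w_r$ whose transforms $a_i=\mathcal Lw_i$ are $\sigma$-algebraic and for which

$$
w(\tau)=\sum_{i:\,\tau_i<\tau}w_i(\tau-\tau_i)\quad\text{for almost all }\tau>0. \tag{5.1}
$$

By Corollary 3.2, $v_0$ is entire of exponential type. We take $w_0=\tau^{\mu-1}v_0$ on $(0,\infty)$, so that (5.1) holds on $(0,\tau_1)$.

Suppose that $w_0,\dots,w_{i-1}$ have been found, with $1\le i\le r$, and that (5.1) holds on $(0,\tau_i)$. The function

$$
u(s)=w(\tau_i+s)-\sum_{l<i}w_l(\tau_i+s-\tau_l),\qquad s>0,
$$

agrees on $(0,\tau_{i+1}-\tau_i)$ with a function analytic on $[0,\tau_{i+1}-\tau_i)$. Its transform

$$
\mathcal Lu=e^{\tau_iz}\Big(\mathcal Lw-\sum_{l<i}e^{-\tau_lz}a_l\Big)
$$

is $\sigma$-algebraic by Corollary 2.3. Corollary 3.2, with exponent $1$, gives an entire function $w_i$ of exponential type that agrees with $u$ near $0$ and has a $\sigma$-algebraic transform. By the identity theorem, (5.1) holds on $(0,\tau_{i+1})$. This completes the construction.

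For $\tau>1$, (5.1) reads $w_0(\tau)=-\sum_{i\ge1}w_i(\tau-\tau_i)$. Hence $w_0$ is also entire of exponential type. It follows that

$$
a_i=\sum_{n\ge0}w_i^{(n)}(0)z^{-n-1}\in\mathcal M,\qquad f=\sum_{i=0}^r a_ie^{t_iz}. \tag{5.2}
$$

Theorem 4.1 shows that the $a_i$ are rational, so the $w_i$ are exponential polynomials.

Conversely, a piecewise exponential polynomial has the form (5.1) with rational $a_i$. Then $f,e^{t_0z},\dots,e^{t_rz}$ form a recovering system. Together with Corollary 2.3, this proves (a).

(b) If $f$ has a polynomial system, then (5.2) holds with rational $a_i$. Theorem 4.2 gives $a_i\in z^{-1}\mathbb C[z^{-1}]$, so the $w_i$ are polynomials.

The piecewise polynomials on $(0,1)$ are spanned by the weights $(\tau-\tau_*)_+^{j-1}/(j-1)!$. For such a weight, (1.2) equals $t^j\varphi_j(tz)$ with $t=1-\tau_*$. Any linear combination of these functions has a polynomial system by (1.3).

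(c) Sufficiency follows from (1.3) and (1.4). For necessity, part (b) gives (5.2) with $a_i\in z^{-1}\mathbb C[z^{-1}]$. Let $t$ be the largest exponent $t_i$ with $a_i\ne0$. It is positive, because $f$ is entire and nonzero.

Comparing the largest exponents in $\sigma f=P(z,f)$, using (F2), shows that $P$ is quadratic in its second argument. Thus

$$
\sigma f=P_2(z)(f-c_1)^2+c_2,\qquad 0\ne P_2\in\mathbb C[z],\quad c_1,c_2\in K.
$$

Suppose that $f-c_1$ contains a second exponential, and let $t'\in[0,t)$ be its second largest exponent. The right-hand side then contains $e^{(t+t')z}$. The left-hand side does not, since its exponents are $2t$ and numbers at most $2t'$. Hence $f=ae^{tz}+c_1$, with $a,c_1\in z^{-1}\mathbb C[z^{-1}]$ and $P_2=\sigma a/a^2$.

Write $a=z^{-p}q(z)$, where $q$ is a polynomial with $q(0)\ne0$. Then $q(z)^2$ divides $q(2z)$, so $q$ is constant. Finally, $f-qt^p\varphi_p(tz)$ is entire and belongs to $z^{-1}\mathbb C[z^{-1}]$, so it vanishes. ∎

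For example, the fractional φ-function, with weight $\tau^{\nu-1}/\Gamma(\nu)$ and $\operatorname{Re}\nu>0$, has no recovering system unless $\nu$ is an integer. There is none for the weights $\tan\tau$, $e^{\sin\tau}$, or $(\sin\tau)/\tau$. The weight $\sin\tau$ has a recovering system but no polynomial one.

### 5.2. Existing results

Poincaré [12] showed that nonlinear systems $F(qz)=R(F(z))$ have a large supply of meromorphic solutions, so some hypothesis on $f$ is necessary. The rigidity theorems closest to ours assume a differential equation.

Ritt [15] treated the scalar equation $f(qz)=R(f(z))$ for solutions of algebraic differential equations. Ramis [14] proved that a power series satisfying both a linear differential equation and a linear $q$-difference equation over $\mathbb C(z)$ is rational. Schäfke and Singer [16] gave a unified treatment of such pairs, and Adamczewski, Dreyfus, and Hardouin [1] allowed the differential equation to be nonlinear. Di Vizio, Hardouin, and Wibmer [3] allow the difference relation to be nonlinear. They give criteria for linear differential equations of first order and for those with almost simple Galois group, and these criteria bear on special weights such as $\tau^{\nu-1}$. Theorem 5.2 covers nonlinear relations of every order and requires no differential equation.

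In approximation theory, Protasov [13] classified the piecewise smooth solutions of a scalar refinement equation. This corresponds to the single linear formula $f(2z)=m(e^z)f(z)$ with a polynomial $m$. Section 6.1 shows that smoothness is no longer enough for general polynomial systems.

As for the proofs, Zhang [18] bounds from above the divergence of formal solutions of nonlinear $q$-difference equations. Theorem 3.1 is a complementary statement, proved by the classical method of majorants. Step 2 of Theorem 4.1 adapts the jet space argument of Pillay and Ziegler [11] for difference fields.

## 6. Examples

We first show that analyticity in Theorem 5.2 is sharp on the Gevrey scale. We then treat the Mittag-Leffler functions and formulas that hold only approximately.

### 6.1. Gevrey weights

**Proposition 6.1.** *For every $s>1$ there is a nonzero $w\in C^\infty(\mathbb R)$, supported in $[0,1]$ and satisfying $\|w^{(n)}\|_\infty\le C^{n+1}n!^s$, such that $f_w$ has a polynomial recovering system. This weight is not piecewise an exponential polynomial.*

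*Proof.* Choose $q=2^m\ge4$ so large that $\kappa=\log(q-1)/\log q\ge1/s$, and let

$$
f(z)=\prod_{n\ge1}\varphi_1(z/q^n)^{(q-1)^{n-1}}.
$$

This is the moment generating function of a sum $X$ of independent uniform random variables, of which $(q-1)^{n-1}$ have range $[0,q^{-n}]$. The lengths sum to $1$, so $X\in[0,1]$. Moreover,

$$
f(2^mz)=\varphi_1(z)f(z)^{q-1}.
$$

Hence $f(z),f(2z),\dots,f(2^{m-1}z),\varphi_0,\varphi_1$ form a polynomial system.

For real $y$ we have $|\varphi_1(\mathrm iy)|\le\min(1,2/|y|)$. If $n\ge1$ and $4q^n\le|y|<4q^{n+1}$, the $n$th factor of the product gives

$$
|f(\mathrm iy)|\le2^{-(q-1)^{n-1}}\le e^{-c|y|^\kappa},
$$

where $c>0$ depends only on $q$. By Fourier inversion, $1-X$ has a smooth density $w$ with

$$
\|w^{(n)}\|_\infty\le\frac1{2\pi}\int_{\mathbb R}|y|^n|f(\mathrm iy)|\,dy\le C^{n+1}n!^{1/\kappa},
$$

and $f=f_w$. A piecewise exponential polynomial that is smooth on $\mathbb R$ and has compact support must vanish identically. ∎

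For $q=2$, the same product gives the classical smooth density of Jessen and Wintner [8], which is a rescaled form of Rvachev's up-function.

### 6.2. Mittag-Leffler functions

The functions $E_{\alpha,\beta}(z)=\sum_{n\ge0}z^n/\Gamma(\alpha n+\beta)$ include $\varphi_j=E_{1,j+1}$ and take its place in fractional differential equations [5]. The semigroup identity is known to fail for fractional orders [10]. The next result excludes every finite algebraic substitute based on doubling.

**Theorem 6.2.** *Let $\alpha>0$ and $\beta\in\mathbb R$. If $\alpha$ and $\beta$ are both integers, then $E_{\alpha,\beta}$ has a polynomial recovering system. Otherwise the functions $E_{\alpha,\beta}(2^nz)$, $n\in\mathbb Z$, are algebraically independent over $\mathbb C(z)$.*

*Proof.* Suppose first that $\alpha$ and $\beta$ are not both integers. Fix $\theta$ with $|\theta+2\pi l|\ne\alpha\pi$ for all $l\in\mathbb Z$, and put $z=re^{\mathrm i\theta}$. Hankel's representation is

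$$
E_{\alpha,\beta}(z)=\frac1{2\pi\mathrm i}\int\frac{e^\zeta\zeta^{\alpha-\beta}}{\zeta^\alpha-z}\,d\zeta,
$$

where the contour starts and ends at $-\infty$ and encircles the disc $|\zeta|\le r^{1/\alpha}$ [4, sect. 18.1]. For large $r$, contract it to the unit circle and the two sides of $(-\infty,-1]$. On the new contour $|\zeta^\alpha-z|\ge cr$ for some $c>0$. Collecting residues and expanding in $1/z$ gives $E_{\alpha,\beta}(z)=S(r)+H(r)$, where

$$
S(r)=\frac1\alpha\sum_{|\theta+2\pi l|<\alpha\pi}Z_l^{1-\beta}e^{Z_l},\qquad
H(r)\sim\widehat H=-\sum_{n\ge1}\frac{z^{-n}}{\Gamma(\beta-\alpha n)},
$$

and $Z_l=r^{1/\alpha}e^{\mathrm i(\theta+2\pi l)/\alpha}$.

For large $n$, the $n$th coefficient of $\widehat H$ has modulus $\Gamma(1-\beta+\alpha n)|\sin\pi(\beta-\alpha n)|/\pi$. The sine tends to zero only if $\alpha$ and $\beta$ are integers. Hence $\widehat H$ diverges, with coefficients bounded by $e^{O(n\log n)}$. By Theorem 3.1, it is not $\sigma$-algebraic.

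Suppose that $P(z,E_{\alpha,\beta}(z),\dots,E_{\alpha,\beta}(2^dz))=0$ for a nonzero polynomial $P$. Expand

$$
P\big(z,S(r)+Y_0,\dots,S(2^dr)+Y_d\big)=\sum_{\xi,\rho}r^\rho e^{\xi r^{1/\alpha}}P_{\xi,\rho}(r,Y),
$$

where the sum is over finitely many distinct pairs $(\xi,\rho)\in\mathbb C\times[0,1)$ and $0\ne P_{\xi,\rho}\in\mathbb C[r,r^{-1},Y]$. The sum is not empty, since $P\ne0$.

Substitute $Y_j=H(2^jr)$. Each $P_{\xi,\rho}$ then has a nonzero asymptotic series, because $\widehat H$ is not $\sigma$-algebraic. We obtain

$$
\sum_k c_kr^{\rho_k}e^{\xi_kr^{1/\alpha}}(1+o(1))=0,
$$

with $c_k\ne0$, real $\rho_k$, and distinct pairs $(\xi_k,\rho_k)$. Divide by the modulus of $r^{\rho_k}e^{\xi_kr^{1/\alpha}}$ for a lexicographically largest $(\operatorname{Re}\xi_k,\rho_k)$. This shows that a nonzero trigonometric sum in $r^{1/\alpha}$ tends to zero, which is impossible because its mean square is positive.

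Now let $\alpha=k$ and $\beta$ be integers, and put $\omega=e^{2\pi\mathrm i/k}$. For $j\ge0$,

$$
E_{k,j+1}(t^k)=\frac1k\sum_{l=0}^{k-1}\varphi_j(\omega^lt).
$$

Let $\mathcal R$ be the $\mathbb C$-algebra generated by $t$ and all $\varphi_i(\lambda t)$ with $0\le i\le j$ and $\lambda\in\mathbb Z[\omega,2^{1/k}]$. The ring $\mathbb Z[\omega,2^{1/k}]$ is finitely generated as an additive group. The addition formula [17]

$$
(\lambda+\lambda')^i\varphi_i((\lambda+\lambda')t)=e^{\lambda't}\lambda^i\varphi_i(\lambda t)+\sum_{l=1}^i\frac{\lambda^{i-l}\lambda'^{\,l}}{(i-l)!}\varphi_l(\lambda't)
$$

therefore shows that $\mathcal R$ is finitely generated. It is mapped into itself by $t\mapsto\omega t$ and by $t\mapsto2^{1/k}t$.

By Noether's theorem on invariants of finite groups [9], the elements fixed by $t\mapsto\omega t$ form a finitely generated algebra. They are entire functions of $z=t^k$. This algebra is closed under $\sigma$ and contains $z$ and $E_{k,j+1}$. For $\beta\le0$ we have $E_{k,\beta}=zE_{k,\beta+k}$, so for a suitable $j$ it contains $E_{k,\beta}$. This function and a finite set of generators form a polynomial system. ∎

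### 6.3. Approximate formulas

A numerical method needs its formulas only to working accuracy. For the functions excluded above, polynomial systems of bounded size cannot reach arbitrary accuracy.

**Proposition 6.3.** *Let $f$ be entire and not $\sigma$-algebraic, and let $d,D\ge1$. There is $\epsilon>0$ such that $\max_{|z|\le1}|f-g|\ge\epsilon$ for every $g$ that has a polynomial recovering system with $d$ members and total degree at most $D$.*

*Proof.* Such a $g$ is entire, by repeated use of its system. The $d+2$ functions $z,g,\sigma g,\dots,\sigma^dg$ are polynomials of degree at most $D^d$ in the $d+1$ quantities $z,F_1,\dots,F_d$. Counting dimensions gives a nonzero relation among them whose degree is bounded in terms of $d$ and $D$.

Suppose that a sequence of such $g$ converges to $f$ uniformly on the unit disc. Normalize the coefficient vectors of the relations and pass to a convergent subsequence. The limit is a nonzero relation among $z,f,\dots,\sigma^df$ on $|z|\le2^{-d}$, contrary to the hypothesis. ∎

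## 7. Conclusions

Among the integrals (1.2) with admissible weights, exact division-free scaling and recovering is possible precisely for linear combinations of rescaled φ-functions. Recovery from a single function singles out $\varphi_p$, up to scaling. Divisions extend the method to piecewise exponential polynomial weights and to no other admissible weight. The classification fails in every Gevrey class of order greater than one, and Mittag-Leffler functions with a noninteger real parameter have no recovering system.

Two questions remain open. Theorem 5.2 does not cover weights that are analytic in $(0,1)$ but have arbitrary singularities at both endpoints. Also, Proposition 6.3 is qualitative, and it would be useful to know how fast an approximate system must grow as the required precision increases.

## References

1. B. Adamczewski, T. Dreyfus, and C. Hardouin, *Hypertranscendence and linear difference equations*, J. Amer. Math. Soc., 34 (2021), pp. 475–503.
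2. A. H. Al-Mohy and X. Liu, *A scaling and recovering algorithm for the matrix φ-functions*, arXiv:2506.01193, 2025.
3. L. Di Vizio, C. Hardouin, and M. Wibmer, *Difference algebraic relations among solutions of linear differential equations*, J. Inst. Math. Jussieu, 16 (2017), pp. 59–119.
4. A. Erdélyi, W. Magnus, F. Oberhettinger, and F. G. Tricomi, *Higher Transcendental Functions*, Vol. III, McGraw-Hill, 1955.
5. R. Garrappa and M. Popolizio, *Computing the matrix Mittag-Leffler function with applications to fractional calculus*, J. Sci. Comput., 77 (2018), pp. 129–153.
6. M. Hochbruck, C. Lubich, and H. Selhofer, *Exponential integrators for large systems of differential equations*, SIAM J. Sci. Comput., 19 (1998), pp. 1552–1574.
7. M. Hochbruck and A. Ostermann, *Exponential integrators*, Acta Numer., 19 (2010), pp. 209–286.
8. B. Jessen and A. Wintner, *Distribution functions and the Riemann zeta function*, Trans. Amer. Math. Soc., 38 (1935), pp. 48–88.
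9. E. Noether, *Der Endlichkeitssatz der Invarianten endlicher Gruppen*, Math. Ann., 77 (1916), pp. 89–92.
10. J. Peng and K. Li, *A note on property of the Mittag-Leffler function*, J. Math. Anal. Appl., 370 (2010), pp. 635–638.
11. A. Pillay and M. Ziegler, *Jet spaces of varieties over differential and difference fields*, Selecta Math. (N.S.), 9 (2003), pp. 579–599.
12. H. Poincaré, *Sur une classe nouvelle de transcendantes uniformes*, J. Math. Pures Appl. (4), 6 (1890), pp. 313–365.
13. V. Yu. Protasov, *Piecewise-smooth refinable functions*, St. Petersburg Math. J., 16 (2005), pp. 821–835.
14. J.-P. Ramis, *About the growth of entire functions solutions of linear algebraic q-difference equations*, Ann. Fac. Sci. Toulouse Math. (6), 1 (1992), pp. 53–94.
15. J. F. Ritt, *Transcendental transcendency of certain functions of Poincaré*, Math. Ann., 95 (1926), pp. 671–682.
16. R. Schäfke and M. F. Singer, *Consistent systems of linear differential and difference equations*, J. Eur. Math. Soc., 21 (2019), pp. 2751–2792.
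17. B. Skaflestad and W. M. Wright, *The scaling and modified squaring method for matrix functions related to the exponential*, Appl. Numer. Math., 59 (2009), pp. 783–799.
18. C. Zhang, *Sur un théorème du type de Maillet–Malgrange pour les équations q-différences-différentielles*, Asymptot. Anal., 17 (1998), pp. 309–314.
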